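# Adaptive Proximal Sampling at the Cost of the Average Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sampling from $\pi\propto\exp(-f)$ on $\mathbb R^d$ when the smoothness of $f$ is unknown and possibly unbounded. The adaptive proximal sampler of Yuan, Fan, Liang and Chen chooses its step size locally, but its guarantee is asymptotic and assumes global smoothness. We design an adaptive proximal sampler whose cost is governed by the **average** curvature under the target. Suppose $\nabla^2f\succeq-\ell\mathbf I$ and $\pi$ has Poincaré constant $C$. For any fixed $q\in(1,2]$, from a warm start, it reaches total variation error $\varepsilon$ with
$$\tilde{\mathcal O}\Big(1+C\ell+C\big(\mathbf E_\pi\|\nabla^2f\|_F^q\big)^{1/q}\Big)$$
expected first-order queries. The dependence on $1/\varepsilon$ is polylogarithmic, and no global smoothness constant appears. The term $C\ell$ vanishes for log-concave targets, and we prove that it cannot be removed in general.

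## 1 INTRODUCTION

Markov chain Monte Carlo (MCMC) is the standard tool for sampling from unnormalized densities, and its efficiency depends on the step size. Theory usually sets the step size by the **global** smoothness constant $L$. One stiff region of tiny probability then slows the chain everywhere, and a high-accuracy sampler cannot simply ignore that region. Adapting to the **local** geometry should allow each region to be paid for in proportion to its mass. Adaptive samplers are widely used (Hoffman & Gelman, 2014; Biron-Lattes et al., 2024), but we know of no high-accuracy guarantee of this kind. Appendix A.1 discusses related work.

The proximal sampler (Lee et al., 2021) is a natural setting for the question. With $L$ known, it costs $\tilde{\mathcal O}(CL\sqrt d)$ queries from a warm start (Fan et al., 2023). Recent variants cost $\tilde{\mathcal O}(\sqrt{CL}\,d^{1/4})$ for $1/C$-strongly convex $f$ (Chen et al., 2026; Yuan et al., 2026), or nearly $CL$ with an arbitrarily small power of $d/\varepsilon$ (Guo et al., 2026). All these bounds are polynomial in $L$.

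For unknown $L$, Yuan et al. (2025) select the step size by a local test. Their Theorem 4.1 gives convergence when the test is evaluated exactly, its tolerance tends to zero, and then the number of iterations tends to infinity. They ask for a non-asymptotic rate, and for the geometric quantity that determines the step size. We answer both questions for a new selection rule. Our contributions are the following.

- We give a sampler (Algorithm 3) that uses a finite-sample test. Where the test fails, it shrinks the step size recursively while keeping the conditional distribution to be sampled unchanged.
- We bound its error and expected cost (Theorem 4.1 and Corollary 4.2). The factor $L\sqrt d$ is replaced by a moment of $\|\nabla^2f\|_F$ of any order above one. This moment is at most $L\sqrt d$ and can be finite when $L=\infty$.
- We show that negative curvature cannot be averaged in the same way (Proposition 5.1).

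Section 3 builds the sampler and Section 4 analyzes it. Section 5 contains comparisons and the lower bound.

## 2 PRELIMINARIES

The target is $\pi\propto e^{-f}$, where $f:\mathbb R^d\to\mathbb R$ satisfies the following.

**Assumption 2.1.** For some $\ell\ge0$, the function $f+\frac\ell2\|\cdot\|^2$ is convex.

This holds with $\ell=0$ for convex $f$ and with $\ell=L$ for $L$-smooth $f$. We write $\nabla f$ for a measurable choice of subgradient, so that
$$f(z)\ge f(u)+\langle\nabla f(u),z-u\rangle-\tfrac\ell2\|z-u\|^2.\tag{1}$$
A query at $x$ returns $f(x)$ and $\nabla f(x)$.

For a random vector, $\|Z\|_q=(\mathbf E\|Z\|^q)^{1/q}$. The letters $\xi,\xi'$ denote fresh standard Gaussian vectors, for which $\|\xi\|_q\le\sqrt{d+q}$. If $\nabla f$ is locally Lipschitz, the *average curvature* is
$$H_q=\|\nabla^2f(X)\xi\|_q,\qquad X\sim\pi.$$
For $q\le2$, Jensen's inequality gives $H_q\le(\mathbf E_\pi\|\nabla^2f\|_F^q)^{1/q}$. A law $\mu_0$ is *$M$-warm* if $\mu_0\le M\pi$.

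Let $\Pi_s$ be the law of $(X,X+\sqrt s\,\xi)$ with $X\sim\pi$. Given that the second coordinate is $y$, the first has law
$$\nu_{y,s}(x)\propto\exp\big(-f(x)-\|x-y\|^2/(2s)\big).$$
The exact proximal sampler with step size $\eta$ draws $y_k\sim\mathcal N(x_{k-1},\eta\mathbf I)$ and then $x_k\sim\nu_{y_k,\eta}$. Denote the law of $x_k$ by $\mu_k$. If $\pi$ has Poincaré constant at most $C$, then
$$\chi^2(\mu_k\|\pi)\le(1+\eta/C)^{-2k}\chi^2(\mu_0\|\pi).\tag{2}$$
The same bound holds for the KL divergence if $C$ bounds the log-Sobolev constant (Chen et al., 2022, Theorems 3 and 4).

We use four classical facts.

- **(F1)** If $\gamma$ is Gaussian with covariance $s\mathbf I$ and $S$ is measurable, then $\int e^{\operatorname{dist}(z,S)^2/(4s)}\mathrm d\gamma(z)\le1/\gamma(S)$ (Maurey, 1991).
- **(F2)** For a locally Lipschitz map $G$ and $q\ge1$, $\|G(\xi)-G(\xi')\|_q\le2\|\nabla G(\xi)\xi'\|_q$ (Pisier, 1986). This follows by integrating along the quarter circle from $\xi$ to $\xi'$.
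- **(F3)** A $c$-strongly log-concave law $\nu$ is the image of $\mathcal N(0,\mathbf I)$ under a $c^{-1/2}$-Lipschitz map (Caffarelli, 2000). Its Talagrand and log-Sobolev inequalities give $W_2(\mu,\nu)\le c^{-1}\|\nabla\log\frac{\mathrm d\mu}{\mathrm d\nu}\|_{L^2(\mu)}$ (Bakry et al., 2014).
- **(F4)** The empirical distribution function of $m$ i.i.d. samples is uniformly within $t$ of the true one, except with probability at most $2e^{-2mt^2}$ (Massart, 1990).

## 3 ADAPTIVE PROXIMAL SAMPLER

Fix an integer $r\ge2$ and put $p=r/(r-1)$. The sampler will adapt to all moments of order at least $p$. Given a tolerance $\zeta\le1/2$, let $\lambda$ be the least integer with $\lambda\ge100$ and $(\lambda^{8r}/\zeta)^{4r}\le e^{\lambda/10}$. Set
$$\theta=(8\lambda)^{-1/2},\quad m=128\lambda,\quad n=\lambda^{4r},\quad b=n^{4r},\quad I=1+\lceil\log_n(1/\zeta)\rceil.$$
Then $\lambda=\mathcal O_r(\log(1/\zeta))$, and
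$$n^I\ge n/\zeta,\qquad1/\zeta\le b^I\le e^{\lambda/10},\qquad I\le\lambda.\tag{3}$$

### 3.1 Inexact rejection sampling revisited

Fan et al. (2023) center a Gaussian proposal at a proximal point. Average curvature gives no control of $f$ at such a point, so we use the gradient at the current sample instead. We test the proposal before using it.

**Algorithm 1: Tested rejection sampling.** Input: $x$, $y$, step size $s$.

1. Set $v=\nabla f(x)$, $g=f-\langle v,\cdot\rangle$ and $\gamma=\mathcal N(y-sv,s\mathbf I)$.
2. Draw $z_1,\dots,z_m$ from $\gamma$. If fewer than $7m/8$ of them satisfy $\sqrt s\|\nabla g(z_t)\|\le\theta$, report FAIL and stop.
3. Let $\tau$ be a median of $g(z_1),\dots,g(z_m)$.
4. Up to $m$ times, draw a fresh $z\sim\gamma$ and return it with probability $\min\{1,e^{\tau-1-g(z)}\}$. If none is accepted, return the last one.

This takes at most $2m+1$ queries. Define the local gradient variation
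$$D_s(x,y)=\sqrt s\int\|\nabla f(z)-\nabla f(x)\|\,\mathrm d\nu_{y,s}(z).$$

**Theorem 3.1.** *Let $\ell s\le\theta^2$ and let $x,y$ be arbitrary. Let $\varphi$ be the probability of FAIL, and $\hat\nu$ the law of the output given no failure. Then:*

*(a) $(1-\varphi)\,\mathrm{TV}(\hat\nu,\nu_{y,s})\le65e^{-\lambda}$.*

*(b) If $D_s(x,y)\le\theta/32$, then $\varphi\le e^{-\lambda}$.*

*Proof.* See Appendix A.2. □

Part (a) needs no smoothness. Rejection sampling only requires a lower bound on $g$, and (1) extends such a bound from a set of constant measure to almost all of $\gamma$.

### 3.2 Smaller steps for the same conditional

After a failure we keep the target $\nu_{y,s}$ and run a proximal sampler on it. For $\alpha\in(0,1)$ and a starting point $u_0$, consider the chain
$$y'_t\sim\mathcal N\big(\alpha y+(1-\alpha)u_{t-1},\ \alpha(1-\alpha)s\mathbf I\big),\qquad u_t\sim\nu_{y'_t,\alpha s}.\tag{4}$$

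**Lemma 3.2.** *Let $\ell s\le1/2$.*

*(a) If $(u_0,y)$ is distributed according to a measure bounded by $M\Pi_s$, then the distribution of each $(u_{t-1},y'_t)$ is bounded by $M\Pi_{\alpha s}$.*

*(b) For fixed $u_0$ and $y$, and every $k\ge1$,*
$$\mathrm{TV}(\operatorname{Law}(u_k),\nu_{y,s})\le e^{-(k-1)\alpha/2}\,\frac{W_2(\delta_{u_0},\nu_{y,s})}{2\sqrt{\alpha s}}.$$

*Proof.* See Appendix A.3. □

### 3.3 Recursive step size selection

Given the initial step size $\eta$, let $\eta_i=\eta b^{-i}$ for the *levels* $0\le i\le I$. For $j>i$, let $k_{ij}=\lambda^2b^{j-i}$.

The procedure $\mathrm{Run}(x,y,i,j)$ performs $k_{ij}$ steps of (4) from $u_0=x$, with $s=\eta_i$ and $\alpha=b^{i-j}$, and returns the last point. It obtains each $u_t$ as $\mathrm{Call}(u_{t-1},y'_t,j)$, defined as follows.

**Algorithm 2: $\mathrm{Call}(x,y,i)$, an approximate draw from $\nu_{y,\eta_i}$.**

1. If $i\ge1$, apply Algorithm 1 with $s=\eta_i$, and return its output unless it fails. A call at level $0$ counts as failed.
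2. If $i=I$, stop the entire sampler and report ABORT.
3. For $j=i+1,\dots,I$:
   - Perform $n$ independent *trials* of $\mathrm{Run}(x,y,i,j)$. Interrupt a trial when it is about to exceed $2k_{ij}$ calls, nested calls included.
   - If no trial was interrupted, return the output of a fresh *final* $\mathrm{Run}(x,y,i,j)$, on which this call imposes no limit.

Calls at level $I$ make no nested calls, so the loop ends by $j=I$. The trials serve only to choose the step size. Returning the output of a trial would bias the sample against expensive regions.

**Algorithm 3: Adaptive proximal sampler.** Input: $x_0\sim\mu_0$, $\eta$, $K$, $\zeta$.

1. For $k=1,\dots,K$, draw $y_k\sim\mathcal N(x_{k-1},\eta\mathbf I)$ and set $x_k=\mathrm{Call}(x_{k-1},y_k,0)$.
2. Return $x_K$, or $x_0$ in case of ABORT.

### 3.4 Average curvature and semi-smoothness

Let $X\sim\pi$, and let $X'$ be its successor under the exact proximal sampler with step size $s$. Put
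$$\omega_q(s)=\sqrt s\,\|\nabla f(X)-\nabla f(X')\|_q.$$

**Definition 3.3.** Given $M$ and $\eta$, a number $\Lambda>0$ is a *curvature scale* if there are $q\ge1$ and $a\ge1/2$ with $aq\ge p$ such that
$$M^{1/q}\omega_q(s)\le(s\Lambda)^a\qquad\text{for all }s\le\min\{\eta,1/\Lambda\}.$$

The sampler is not given $\Lambda$, $q$ or $a$.

**Lemma 3.4.** *Let $\ell\eta\le1/2$. For $s\le\eta$, $q\ge1$ and locally Lipschitz $F:\mathbb R^d\to\mathbb R^d$,*
$$\|F(X)-F(X')\|_q\le3\sqrt s\,\|\nabla F(X)\xi\|_q.\tag{5}$$
*Consequently, each of the following is a curvature scale.*

*(a) $\Lambda=3M^{1/q}H_q$, if $\nabla f$ is locally Lipschitz, $q\ge p$ and $H_q<\infty$.*

*(b) $\Lambda=(3eL_\beta)^{2/(1+\beta)}(d+4+\log M)^{\beta/(1+\beta)}$, if $\beta\in[0,1]$ and $\|\nabla f(x)-\nabla f(z)\|\le L_\beta\|x-z\|^\beta$ for all $x,z$.*

*Proof.* See Appendix A.4. □

## 4 CONVERGENCE ANALYSIS

Our main theorem says that Algorithm 3 reproduces the exact proximal sampler at the initial step size $\eta$, at a cost set by any curvature scale. For convex $f$, every $\eta$ is allowed. Let $\hat\mu_K$ be the law of the output.

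**Theorem 4.1 (Error and cost of Algorithm 3).** *Suppose Assumption 2.1 holds, $\ell\eta\le1/2$, $\mu_0$ is $M$-warm, and $1/\zeta\ge\max\{2,d,K,\log M\}$. Then*
$$\mathrm{TV}(\hat\mu_K,\mu_K)\le\zeta+\Pr(\mathrm{ABORT}).$$
*Moreover, for every curvature scale $\Lambda$,*
$$\Pr(\mathrm{ABORT})\le2\zeta(1+\eta\Lambda)^2,\qquad\mathbf E[\text{queries}]\le c_rK(1+\eta\Lambda)\log^{c_r}(e/\zeta),$$
*where $c_r$ depends only on $r$.*

*Proof.* **Step 1: an ideal process.** We define ideal calls by downward induction on the level. An ideal call follows Algorithm 2, using ideal calls at deeper levels, with three changes.

- Every trial is carried to completion.
- A failure at level $I$ produces an exact draw from $\nu_{y,\eta_I}$ in place of ABORT.
- The resulting tentative output is replaced by an exact draw from $\nu_{y,\eta_i}$, using a maximal coupling given the input. The call is *corrected* if the two differ.

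Each ideal call carries a *charge* $N$, which counts the calls it would have made with interruptions enforced. Precisely, the charge $S$ of a run is the sum of the charges of its steps. A trial is treated as interrupted if $S>2k_{ij}$. The charge $N$ is one, plus $\min\{S,2k_{ij}\}$ for each trial, plus the charge of the final run if there is one.

An ideal run is exactly the chain (4), and the ideal sampler has output law $\mu_K$. Give corresponding actual and ideal calls the same random numbers. If no call is corrected, the number of actual calls is at most the total charge of the $K$ outer calls. In that case the actual sampler either returns the ideal output or aborts, and it aborts only if an ideal call fails at level $I$.

Identify a potential call by its *address*. This consists of the outer iteration and, for each nested run leading to the call, the level, the index of the run and the step. A level-$i$ address has $(n+1)\lambda^2b^{j-i}$ children at level $j$. Summing over the sets of intermediate levels, the number of addresses at level $j$ is at most
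$$Kb^j\big(1+(n+1)\lambda^2\big)^j\le K(n^2b)^j.\tag{6}$$
By (3), there are at most $Kb^{2I}\le e^{3\lambda/10}$ addresses in all.

Call a measure $\sigma$ on pairs $(x,y)$ *admissible at level $i$* if it has mass at most one and $\sigma\le M\Pi_{\eta_i}$. At every address, the law of the ideal input, restricted to the event that the call is made, is admissible. At level $0$ this holds because $\mu_k\le M\pi$. For the inductive step, the event that a run is started is independent of that run given the parent's input. Restricting to it can only decrease the input measure, and Lemma 3.2(a) passes admissibility to each step of the run.

**Step 2: corrections are rare.** Let $R(x,y)=W_2(\delta_x,\nu_{y,\eta_i})$. Given the input, the final run uses randomness independent of the choice of its level. By Theorem 3.1(a) and Lemma 3.2(b), a level-$i$ call is therefore corrected with probability at most
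$$65e^{-\lambda}+e^{-(\lambda^2-1)/2}\frac{R(x,y)}{2\sqrt{\eta_I}}.$$
Theorem 3.1 applies because $\ell\eta_i\le1/(2b)\le\theta^2$ for $i\ge1$.

Take $q'=2+\log M$ and apply (5) to the identity map. For admissible $\sigma$,
$$\int R\,\mathrm d\sigma\le\Big(M\int R^{q'}\mathrm d\Pi_{\eta_i}\Big)^{1/q'}\le3e\sqrt{\eta(d+q')}\le15e^{\lambda/10}\sqrt{\eta_I},$$
where we used $d+q'\le3/\zeta$ and (3). Each address is thus corrected with probability at most $66e^{-\lambda}$, and
$$\Pr(\text{some correction})\le66e^{-7\lambda/10}\le\zeta.\tag{7}$$
This proves the first claim.

**Step 3: failures.** Let $\varphi_i(x,y)$ be the failure probability at level $i$, with $\varphi_0=1$. Put
$$\Lambda'=(32/\theta)^2\Lambda=2^{13}\lambda\Lambda,\qquad t_i=(1+\eta\Lambda')b^{-i}.$$
Every admissible $\sigma$ satisfies
$$\int\varphi_i\,\mathrm d\sigma\le t_i^p.\tag{8}$$
This is trivial if $t_i\ge1$. Otherwise $i\ge1$ and $\eta_i\Lambda'<1$. Take $q,a$ from Definition 3.3. Jensen's inequality gives $\int D_s^q\,\mathrm d\Pi_s\le\omega_q(s)^q$, so by Markov's inequality
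$$M\,\Pi_{\eta_i}(D_{\eta_i}>\theta/32)\le(32/\theta)^q(\eta_i\Lambda)^{aq}\le(\eta_i\Lambda')^{aq}\le(\eta_i\Lambda')^p.$$
Theorem 3.1(b) adds at most $e^{-\lambda}\le b^{-ip}$, and (8) follows.

By (6) and (8), an ideal call fails at level $I$ with probability at most
$$K(n^2b)^It_I^p\le Kt_0^2n^{-2I}\le\zeta(1+\eta\Lambda)^2.$$
Here we used $b^{p-1}\ge n^4$, $n^I\ge n/\zeta$, $K\le1/\zeta$ and $t_0\le n(1+\eta\Lambda)$. Adding (7) bounds $\Pr(\mathrm{ABORT})$.

**Step 4: the expected charge.** A direct count would lose a factor $\lambda^2$ at each level of nesting. We show that the trials make further nesting rare enough to offset this loss.

Let $e_i(x,y)$ be the expectation of $N-1$ for a level-$i$ call, and let $A=(6n^2b\lambda^3)^r$. We claim that for every admissible $\sigma$, with $\rho=\int\varphi_i\,\mathrm d\sigma$,
$$\int e_i\,\mathrm d\sigma\le At_i\rho^{1/r}\le At_i^p.\tag{9}$$
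The second inequality follows from (8), since $1+p/r=p$. We prove the first by downward induction, starting from $e_I=0$.

Fix $i<I$. Only failed calls contribute, so we work under a measure $\mathbf P_*$ of total mass $\rho$, with integral $\mathbf E_*$, defined as follows. The input has the admissible distribution $\varphi_i\sigma$. Given the input, we independently generate $n$ trials and one final run at every level $j>i$. Let $J$ be the first level with no interrupted trial, and let $S_j$ be the charge of the final run at level $j$. Then
$$N-1\le\sum_{j>i}\Big[(2n+1)k_{ij}\mathbf 1_{J\ge j}+(S_j-k_{ij})\mathbf 1_{J=j}\Big].\tag{10}$$
We bound the two terms using the identity $k_{ij}t_j=\lambda^2t_i$.

*The first term.* Each step of a level-$j$ run has an admissible input distribution. The induction hypothesis gives $\mathbf E_*(S-k_{ij})\le k_{ij}At_j^p$ for the charge $S$ of such a run. Since $S\ge k_{ij}$, Markov's inequality yields $\mathbf P_*(S>2k_{ij})\le At_j^p$. The event $J\ge j$ requires an interrupted trial at level $j-1$, so
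$$\mathbf P_*(J\ge j)\le\min\{\rho,\ nAt_{j-1}^p\}\le\rho^{1/r}(nA)^{1/p}\,b\,t_j.$$
For $j=i+1$ the same bound holds because $\rho\le t_i^p$. Hence the first term contributes at most $3n^2b\lambda^2A^{1/p}t_i\rho^{1/r}$ for each $j$.

*The second term.* It vanishes for $j=I$, so let $j<I$. A failed level-$j$ call has charge at least $n+1$. In a run with $S\le2k_{ij}$, at most a fraction $1/n$ of the steps can therefore fail.

Fix the input, and let $P$ be the conditional probability that $S>2k_{ij}$. The expected fraction of failed steps in the final run is at most $1/n+P$. The event $J=j$ is conditionally independent of that run and has probability at most $(1-P)^n$. For every $P\in[0,1]$,
$$(1-P)^n(1/n+P)\le2/n.$$

Let $\sigma_j$ be the input distribution of a uniformly chosen step of the final level-$j$ run, restricted to $J=j$. It is admissible, and the last display gives $\int\varphi_j\,\mathrm d\sigma_j\le2\rho/n$. By the induction hypothesis and $n^{1/r}=\lambda^4$,
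$$\mathbf E_*\big[(S_j-k_{ij})\mathbf 1_{J=j}\big]=k_{ij}\int e_j\,\mathrm d\sigma_j\le\lambda^2At_i(2\rho/n)^{1/r}\le2\lambda^{-2}At_i\rho^{1/r}.$$

There are at most $\lambda$ values of $j$ in (10). Since $3n^2b\lambda^3A^{1/p}=A/2$, we obtain
$$\int e_i\,\mathrm d\sigma\le\big(A/2+2A/\lambda\big)t_i\rho^{1/r}\le At_i\rho^{1/r}.$$
This proves (9).

The $K$ outer calls thus have expected total charge at most $K(1+At_0)$. The actual sampler never makes more than $e^{3\lambda/10}$ calls, so by (7) the correction event adds at most one call in expectation. Each call makes at most $2m+1$ queries of its own. Finally, $A$, $m$ and $t_0/(1+\eta\Lambda)$ are bounded by powers of $\lambda$ that depend only on $r$. □

**Corollary 4.2 (Non-asymptotic rate).** *Let Assumption 2.1 hold, let $\mu_0$ be $M$-warm, and let $\varepsilon\le1/2$. Set*

- *$T=2C\log(M/\varepsilon)$ if $C$ bounds the Poincaré constant, or*
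- *$T=2C\log((2+\log M)/\varepsilon)$ if $C$ bounds the log-Sobolev constant.*

*Take any integer $K\ge T(2\ell+1/C)$, put $\eta=T/K$, and take $\zeta$ as in Theorem 4.1. For every curvature scale $\Lambda$,*
$$\mathrm{TV}(\hat\mu_K,\pi)\le\frac\varepsilon2+3\zeta(1+\eta\Lambda)^2,\qquad\mathbf E[\text{queries}]\le c_r(K+T\Lambda)\log^{c_r}(e/\zeta).$$

*Proof.* We have $\ell\eta\le1/2$ and $\eta\le C$, so $(1+\eta/C)^{-K}\le e^{-T/(2C)}$. Also $\chi^2(\mu_0\|\pi)\le M$ and $\mathrm{KL}(\mu_0\|\pi)\le\log M$. Combining (2) with $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, or its KL version with Pinsker's inequality, gives $\mathrm{TV}(\mu_K,\pi)\le\varepsilon/2$. Now apply Theorem 4.1. □

Fix $q>1$ and choose $r$ with $p\le q$. Take the least admissible $K$, and a polynomially small $\zeta$ with $3\zeta(1+\eta\Lambda)^2\le\varepsilon/2$. By Lemma 3.4(a), error $\varepsilon$ costs
$$\tilde{\mathcal O}\big(1+C\ell+CM^{1/q}H_q\big)\tag{11}$$
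expected queries. Curvature from above affects the inputs only through the choice of $\zeta$, where an overestimate costs only logarithmic factors.

Lemma 3.4(b) covers cold starts under a log-Sobolev inequality. For $L$-smooth $f$ and $\log M=\tilde{\mathcal O}(d)$, it gives $\tilde{\mathcal O}(CL\sqrt d)$, the rate that Yuan et al. (2025) conjectured for their own rule. For weakly convex semi-smooth $f$, the exponent $\beta$ need not be known.

Convergence also holds under the smoothness assumption of Yuan et al. (2025) alone. It needs only a single limit, a finite-sample test, and no information about the target.

**Corollary 4.3.** *Let $f$ be $L$-smooth and let $\mu_0$ have a density. With $\eta=K^{-1/2}$ and $\zeta=1/K$, we have $\mathrm{TV}(\hat\mu_K,\pi)\to0$ as $K\to\infty$.*

*Proof.* See Appendix A.5. □

## 5 COMPARISONS AND A LOWER BOUND

### 5.1 Comparison with known bounds

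The table lists query bounds from an $\mathcal O(1)$-warm start.

| Result | Potential | Queries |
|---|---|---|
| Yuan et al. (2025) | $L$-smooth, $L$ unknown | no rate |
| Fan et al. (2023) | $L$-smooth | $\tilde{\mathcal O}(CL\sqrt d)$ |
| Chen et al. (2026); Yuan et al. (2026) | $L$-smooth, $1/C$-strongly convex | $\tilde{\mathcal O}(\sqrt{CL}\,d^{1/4})$ |
| Guo et al. (2026) | $L$-smooth | $\mathcal O_\delta(CL(d+CL+1/\varepsilon)^\delta)$, any $\delta>0$ |
| Bound (11) | $\nabla^2f\succeq-\ell\mathbf I$ | $\tilde{\mathcal O}(1+C\ell+CH_q)$, any $q>1$ |

If $L$ is known and the curvature is of order $L$ in all directions on most of the mass, the 2026 bounds are better than ours. They give no guarantee when $L=\infty$, and they can be arbitrarily worse than ours for smooth, strongly convex $f$.

For example, take an orthonormal basis $(u_i)$, $L\ge2$, and
$$f(x)=\tfrac12\|x\|^2+\frac{L-1}2\sum_{i=1}^d\Big(\langle u_i,x\rangle-2\sqrt{\log L}\Big)_+^2.$$
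Here $C=1$, $\ell=0$, and the smoothness constant is $L$. By the Gaussian tail bound, each penalty is active with probability at most $L^{-2}$, so $H_2^2\le2d$. Bound (11) is therefore $\tilde{\mathcal O}(\sqrt d)$ uniformly in $L$, while every other rate in the table is at least $\sqrt L$.

### 5.2 Negative curvature cannot be averaged

The only worst-case quantity in (11) that concerns curvature is $\ell$. It has to be there.

**Proposition 5.1.** *Fix $q\ge1$ and $d\ge2q+3$. There are constants $c,B>0$ such that, for all small $\delta>0$, the following holds. There is a finite family of smooth targets, containing $\mathcal N(0,\mathbf I)$, each with Poincaré constant at most $B$ and*
$$H_q\le B,\qquad\ell\le B\delta^{-2}\log(1/\delta),\qquad\mathcal N(0,\mathbf I)\le2\pi.$$
*Any algorithm started from $\mathcal N(0,\mathbf I)$ with error at most $c\delta^{d-2}$ on the whole family makes at least $c\delta^{-2}$ expected queries on the Gaussian target.*

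*Proof.* See Appendix A.6. □

The linear dependence on $\ell$ is thus optimal up to logarithms. Without a bound on $\ell$, the cost must be polynomial in $1/\varepsilon$, even when $C$, $H_q$, $M$ and $d$ are all bounded.

## 6 CONCLUSIONS

With local step size selection, high-accuracy sampling pays for positive curvature only on average. Negative curvature must be paid for in the worst case.

Our result concerns query complexity. The power of the logarithm is large, of order $r^3$, and we make no claim about practical speed with these constants. It remains open whether the first moment $H_1$ suffices, and whether accelerated proximal dynamics can reach $\tilde{\mathcal O}(\sqrt{CH_q})$ for log-concave targets.

## A Appendix

### A.1 Related work

The closest work is Yuan et al. (2025), from which we take the idea of testing a Gaussian proposal and shrinking the step size on failure. Among refined smoothness measures, Chen & Gatmiry (2023) use uniform bounds on the norm and trace of the Hessian. Dalalyan & Karagulyan (2026) average global constants over coordinates, with cost polynomial in $1/\varepsilon$. Neither averages over space. Qin (2026) analyzes randomized step sizes under global smoothness, and Guo et al. (2026) build on OpenAI (2026).

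Several of our ingredients are borrowed.

- Implementing the conditional draw by another sampler goes back to Lee et al. (2021), as does the $W_2$ contraction in Lemma 3.2; see also Chen et al. (2022).
- The proposal in Algorithm 1 is that of Titsias & Papaspiliopoulos (2018).
- One-sided concentration for convex functions without a Lipschitz bound appears in Bobkov et al. (2017) and Paouris & Valettas (2018).
- The nesting of Gaussian observations behind (4) is stochastic localization (Chen & Eldan, 2022).
- Fan et al. (2023) use the Gaussian rotation behind (F2) to analyze the proximal sampler.
- Hidden bumps are a standard lower-bound device (Chewi et al., 2023). Counting the output as one more query also appears in Vence-Nogueira (2026).

The new elements are the recursive selection by budgeted trials and the estimate (9), which turns a moment of the curvature into a bound on the cost.

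### A.2 Proof of Theorem 3.1

Write $\nu=\nu_{y,s}$. Completing the square shows that $\nu\propto e^{-g}\gamma$. Let $G=\{z:\sqrt s\|\nabla g(z)\|\le\theta\}$.

(a) If $\gamma(G)<3/4$, Hoeffding's inequality gives $1-\varphi\le e^{-m/32}=e^{-4\lambda}$, and we are done. Assume $\gamma(G)\ge3/4$. By (F4), except with probability $2e^{-4\lambda}$,
$$\gamma(g\ge\tau)\ge3/8\qquad\text{and}\qquad\gamma(g\le\tau)\ge3/8.$$
Fix such a $\tau$. The set $S=G\cap\{g\ge\tau\}$ has $\gamma(S)\ge1/8$. Put $\Delta(z)=\operatorname{dist}(z,S)/\sqrt s$. Inequality (1) also holds for $g$. Applying it at points of $S$ whose distance to $z$ approaches the infimum gives
$$\tau-g(z)\le\theta\Delta+\tfrac12\theta^2\Delta^2\le\tfrac12+\frac{\Delta^2}{8\lambda}.$$
The weight $w=e^{\tau-1-g}$ therefore satisfies $w^{2\lambda}\le e^{-\lambda}e^{\Delta^2/4}$. By (F1),
$$\int(w-1)_+\,\mathrm d\gamma\le\int w^{2\lambda}\,\mathrm d\gamma\le8e^{-\lambda}.$$

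Each proposal is accepted with probability $\int\min\{w,1\}\,\mathrm d\gamma\ge3/(8e)>1/8$. An accepted point has law proportional to $\min\{w,1\}\gamma$, whereas $\nu\propto w\gamma$. The distance between these laws is at most
$$\frac{\int(w-1)_+\,\mathrm d\gamma}{\int w\,\mathrm d\gamma}\le64e^{-\lambda}.$$
All $m$ proposals are rejected with probability at most $e^{-16\lambda}$. The three errors sum to less than $65e^{-\lambda}$.

(b) Write $D=D_s(x,y)$. The density $h=\mathrm d\nu/\mathrm d\gamma$ is locally Lipschitz, with $\nabla h=-h\nabla g$ almost everywhere. By Jensen's inequality and (F2) with $q=1$,
$$\mathrm{TV}(\nu,\gamma)=\tfrac12\int|h-1|\,\mathrm d\gamma\le\sqrt s\int\|\nabla h\|\,\mathrm d\gamma=D.$$
Markov's inequality gives $\nu(G^c)\le D/\theta$. Hence $\gamma(G^c)\le2D/\theta\le1/16$, and Hoeffding's inequality yields $\varphi\le e^{-m/128}=e^{-\lambda}$. □

### A.3 Proof of Lemma 3.2

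Let $X\sim\pi$, $Y'=X+\sqrt{\alpha s}\,\xi$ and $Y=Y'+\sqrt{(1-\alpha)s}\,\xi'$. Then $(X,Y)\sim\Pi_s$ and $(X,Y')\sim\Pi_{\alpha s}$. The two updates in (4) are the conditional laws of $Y'$ given $(X,Y)$ and of $X$ given $(Y',Y)$. So (4) is a Gibbs sampler that holds $Y$ fixed and preserves the joint law. Markov kernels preserve inequalities between measures, which proves (a). For each $y$, the chain also leaves $\nu_{y,s}$ invariant.

For (b), the law $\nu_{y',\alpha s}$ is $(1/(\alpha s)-\ell)$-strongly log-concave. The log density ratio of two such laws has gradient $(y'-y'')/(\alpha s)$. By (F3) and $\ell s\le1/2$,
$$W_2(\nu_{y',\alpha s},\nu_{y'',\alpha s})\le\frac{\|y'-y''\|}{1-\alpha/2}.$$
Use the same Gaussian noise in two copies of (4). One step then contracts $W_2$ by the factor $(1-\alpha)/(1-\alpha/2)\le e^{-\alpha/2}$. Apply this to the first $k-1$ steps, with the second copy stationary. In the last step, the Gaussian laws of $y'_k$ from two points $u,u'$ are within total variation $\|u-u'\|/(2\sqrt{\alpha s})$. The final conditional draw does not increase this distance. □

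### A.4 Proof of Lemma 3.4

Given the intermediate point $y$, the variables $X,X'$ are independent with law $\nu_{y,s}$. This law is $1/(2s)$-strongly log-concave, so by (F3) it is the image of $\mathcal N(0,\mathbf I)$ under a $\sqrt{2s}$-Lipschitz map $\Phi$. Since $\nu_{y,s}$ has a density, the chain rule for $F\circ\Phi$ holds almost everywhere.

For matrices $U,V$ with $\|V\|_{\rm op}\le1$, we have $\|UV\xi\|_q\le\|U\xi\|_q$. This follows from Jensen's inequality, because $V\xi+(\mathbf I-VV^\top)^{1/2}\xi'$ is standard Gaussian. Applying (F2) to $F\circ\Phi$ now gives
$$\mathbf E\big[\|F(X)-F(X')\|^q\mid y\big]\le(2\sqrt{2s})^q\,\mathbf E\big[\|\nabla F(X)\xi\|^q\mid y\big].$$
Averaging over $y$ proves (5).

With $F=\nabla f$ we get $\omega_q(s)\le3sH_q$, which is (a) with $a=1$. For (b), take $q=4+\log M$ and $a=(1+\beta)/2$, so that $M^{1/q}\le e$ and $aq\ge2\ge p$. By Jensen's inequality and (5) for the identity map,
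$$\omega_q(s)\le\sqrt s\,L_\beta\|X-X'\|_q^\beta\le3L_\beta(d+q)^{\beta/2}s^a.\qquad□$$

### A.5 Proof of Corollary 4.3

Every law with a density is a total variation limit of warm laws, so we may assume that $\mu_0$ is $M$-warm. For large $K$, Theorem 4.1 and Lemma 3.4(b) give $\mathrm{TV}(\hat\mu_K,\mu_K)=\mathcal O(1/K)$. It remains to show that $\mu_K\to\pi$.

Smoothness gives $1\ge\pi(x)\int e^{-L\|z\|^2/2}\mathrm dz$, so the density $\pi$ is bounded. Let $\pi_t=\pi*\mathcal N(0,t\mathbf I)$ for $t\le1$. Given $\epsilon>0$, choose a ball whose complement has mass at most $\epsilon$ under every $\pi_t$. On this ball the densities $\pi_t$ are uniformly bounded above and away from zero. The Poincaré inequality of the ball yields a constant $C_\epsilon$ such that, for smooth $h$ with $0\le h\le M$,
$$\operatorname{Var}_{\pi_t}(h)\le C_\epsilon\int\|\nabla h\|^2\mathrm d\pi_t+\epsilon M^2.$$

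Let $h_t\le M$ be the density of $\mu_k*\mathcal N(0,t\mathbf I)$ with respect to $\pi_t$. Then $\frac{\mathrm d}{\mathrm dt}\operatorname{Var}_{\pi_t}(h_t)=-\int\|\nabla h_t\|^2\mathrm d\pi_t$ (Chen et al., 2022), and the conditional draw does not increase $\chi^2$. Grönwall's inequality gives
$$\chi^2(\mu_K\|\pi)\le Me^{-K\eta/C_\epsilon}+\epsilon M^2.$$
Since $K\eta=\sqrt K$, the claim follows by letting $K\to\infty$ and then $\epsilon\to0$. □

### A.6 Proof of Proposition 5.1

All implied constants depend only on $q$ and $d$. Let $\gamma=\mathcal N(0,\mathbf I)$. Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that is supported in the open unit ball and equals one on the ball of radius $1/2$. Pack $\Omega(\delta^{-d})$ disjoint balls $B_u$, with centers $u$ and radius $\delta$, into the unit ball $U$. The family consists of the potential $\|x\|^2/2$ and the potentials
$$f_u(x)=\tfrac12\|x\|^2-2\log(1/\delta)\,\psi\big((x-u)/\delta\big).$$

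Relative to $\gamma$, the normalizing constant of $\pi_u\propto e^{-f_u}$ lies in $[1,1+\mathcal O(\delta^{d-2})]$. For small $\delta$ and some constant $c_0>0$, it follows that
$$\gamma/2\le\pi_u\le(1+\delta^{-2}\mathbf 1_{B_u})\gamma,\qquad\pi_u(B_u)\ge2c_0\delta^{d-2}.$$
The Hessian of $f_u$ equals $\mathbf I$ outside $B_u$ and is $\mathcal O(\delta^{-2}\log(1/\delta))$ inside. This gives the bound on $\ell$, and also
$$H_q^q\lesssim1+\delta^{d-2-2q}\log^q(1/\delta)\lesssim1.$$

Next let $\int\phi\,\mathrm d\gamma=0$. Hölder's inequality, the Sobolev inequality on $U$ and the Gaussian Poincaré inequality give
$$\delta^{-2}\int_{B_u}\phi^2\mathrm d\gamma\lesssim\|\phi\|^2_{L^{2d/(d-2)}(U)}\lesssim\int(\phi^2+\|\nabla\phi\|^2)\,\mathrm d\gamma\lesssim\int\|\nabla\phi\|^2\mathrm d\gamma.$$
Hence $\operatorname{Var}_{\pi_u}(\phi)\le\int\phi^2\mathrm d\pi_u\lesssim\int\|\nabla\phi\|^2\mathrm d\pi_u$, so the Poincaré constants are bounded.

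Finally, consider an algorithm with error at most $c_0\delta^{d-2}$ on the family and $Q$ expected queries on the Gaussian target. On $\pi_u$, its output lies in $B_u$ with probability at least $c_0\delta^{d-2}$. Its executions on $\pi_u$ and on $\gamma$ coincide until a query falls in $B_u$. So on $\gamma$, some query or the output lies in $B_u$ with probability at least $c_0\delta^{d-2}$. Summing over the disjoint balls gives $Q+1\gtrsim\delta^{-d}\delta^{d-2}=\delta^{-2}$. □
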